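# An Area Law for Catastrophic Forgetting through the NTK Overlap Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods for continual learning protect old tasks by storing directions in parameter space. We determine how many directions a given sequence of tasks needs in the Neural Tangent Kernel (NTK) regime. For any architecture, the answer is the numerical rank of the NTK overlap matrix between past and future inputs. For ReLU networks of any depth and data of fixed intrinsic dimension, we compute this rank on every dataset, up to a subpolynomial factor. It is the number of balls needed to cover the old inputs while staying away from the later ones. With that much memory, a variant of Orthogonal Gradient Descent that is told where later inputs may fall reproduces joint training for arbitrary labels. With somewhat less, every projection or replay method fails. Memory therefore scales with the boundary of what has been learned rather than its volume. For $n$ evenly spread samples in dimension $k$, it is $n^{o(1)}$ for separated tasks, $n^{1-1/k+o(1)}$ for adjacent tasks and $n^{1-o(1)}$ for interleaved tasks. Storing principal components can be exponentially worse.

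## 1 Introduction

A continual learner meets its tasks one at a time and cannot return to their data. Fitting a new task tends to undo the old ones, a failure known as Catastrophic Forgetting (CF) (McCloskey and Cohen, 1989). The NTK regime (Jacot et al., 2018) offers a complete remedy. Orthogonal Gradient Descent (OGD) stores the gradient of every sample and keeps later updates orthogonal to all of them, so that no training sample is forgotten (Farajtabar et al., 2020; Bennani et al., 2020). The price is one stored direction per sample.

Doan et al. (2021) studied smaller memories. They expressed forgetting through the *NTK overlap matrix*, whose singular values are the cosines of the principal angles between two tasks. They also proposed PCA-OGD, which keeps the top principal directions of each task. Their work leaves three questions open. How much memory is necessary? Are principal directions the right thing to store? What does the overlap matrix of an actual network look like?

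We answer these questions as follows.

- For any feature map, the memory needed at each time is the numerical rank of the past–future overlap matrix, up to a factor of two and a polynomial change of threshold. One algorithm, Overlap-OGD, attains this at all times (Theorem 1).
- For deep ReLU networks, this rank is determined by a geometric quantity that we call the *interface number* (Theorem 2).
- Our main result, Theorem 3, is that the interface number is a threshold for memory on every dataset of fixed intrinsic dimension. No distribution is assumed. An area law follows (Corollary 1).
- Stored samples can replace stored directions, at a polynomial cost in accuracy (Theorem 4).
- PCA-OGD can need $\Omega(\sqrt n)$ directions where $O(\log n)$ suffice. Replacing ReLU by a smooth activation can raise the memory for interpolation from $O(\log n)$ to $\Omega(n)$ (Section 5).

## 2 Related Works

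The finite-memory guarantees for PCA-OGD and SketchOGD (Min et al., 2023) improve with memory through the tail spectrum of the old data. For ReLU networks this tail decays only polynomially. Evron et al. (2022) analyze memoryless learning through principal angles, and Hidekel and Raviv (2026) give a function-space account of low-rank forgetting. Li et al. (2025) obtain a trade-off between memory and statistical error for two linear regression tasks. Dagan et al. (2019) and Chen et al. (2022) prove memory lower bounds on specially constructed data. To our knowledge, matching bounds for each individual dataset were not known for any neural kernel.

Several of our tools come from other fields. Theorem 1 is a quantitative analogue of the fact that the state dimension of a process is the number of nonzero canonical correlations between its past and future (Akaike, 1975). Our upper bound on the rank uses the far-field expansion of fast multipole methods (Greengard and Rokhlin, 1987). The exponent $1-1/k$ is familiar from fast direct solvers (Ho and Greengard, 2012). Lemma 1 is the greedy estimate of DeVore et al. (2013). Lemma 2 combines the square-root singularity of the ReLU kernel (Bietti and Bach, 2021) with diagonal dominance of Hadamard powers (Oymak and Soltanolkotabi, 2020). Theorem 4 adapts the conditioning argument of Raghavendra and Tan (2012).

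## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $s_1\ge s_2\ge\cdots$ for singular values. The number of singular values of $O$ larger than $\varepsilon$ is $\operatorname{rank}_\varepsilon O$. The orthogonal projector onto a subspace $U$ is $P_U$, and $U\ominus M$ is the orthogonal complement of $M$ in $U$. A set is $\rho$-separated if its points are pairwise at least $\rho$ apart. Positive constants $c,C$ may change between lines. Throughout, $0<\varepsilon\le1/2$.

### 3.2 Continual Learning

The learner receives nonempty tasks $(X^\tau,y^\tau)$, $\tau=1,\dots,T$. They contain $n\ge2$ distinct inputs in total, with an arbitrary label vector $y\in\mathbb R^n$. In the NTK regime the model is $f_w(x)=\langle\phi(x),w\rangle$, with a fixed feature map satisfying $\|\phi(x)\|\le1$. We start from $w_0=0$ and write $w_\tau$ for the weights after task $\tau$.

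Let $K$ be the Gram matrix of the $n$ features, and assume its smallest eigenvalue $\lambda$ is positive. For a set $A$ of inputs, $\phi(A)$ has their features as rows, $V(A)$ is the span of these features, and $P_A=P_{V(A)}$. In suitable orthonormal bases, the overlap matrix of Doan et al. (2021) is
$$O(A,B)=K_{AA}^{-1/2}K_{AB}K_{BB}^{-1/2}.$$

Let $A_\tau$ contain the inputs of tasks $1,\dots,\tau$, and let $B_\tau$ contain the remaining inputs. The forgetting of the past and the final error on the future are
$$\Delta_\tau=\|\phi(A_\tau)(w_T-w_\tau)\|^2,\qquad e_\tau=\phi(B_\tau)w_T-y_{B_\tau}.$$
A deterministic learner is *$\varepsilon$-accurate* if, for every $y$, its vector of final errors on the $n$ samples has norm at most $\varepsilon\|y\|$.

**Definition 1 (Memory).** A learner *uses $r$ directions at time $\tau$* if there is a subspace $M$ of dimension at most $r$, not depending on later labels, such that $w_T-w_\tau\in M+V(B_\tau)$.

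This covers SGD, OGD, PCA-OGD, sketched projections, quadratic penalties of rank $r$, and replay or GEM (Lopez-Paz and Ranzato, 2017) with $r$ stored samples. The number $r$ is the total for all past tasks.

**Definition 2 (Forecast).** A *forecast* is a set $F_\tau\supseteq B_\tau$ of inputs that is known at time $\tau$.

A forecast carries no labels and may be infinite. It could be the region not yet visited, or everything at least a given distance from the past. A projection method needs some information of this kind. If its memory does not contain $\phi(a)$, a new input close enough to $a$ overwrites the prediction at $a$ (see Equation (4)).

### 3.3 The NTK of a ReLU network

Inputs and forecasts lie in a set $\mathcal X$ of unit vectors with pairwise nonnegative inner products. Normalized images have this property, and the map $x\mapsto(1,x)/\sqrt2$ enforces it in general. Put
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},$$
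and let $\Sigma_0(u)=u$ and $\Sigma_l=\kappa_1\circ\Sigma_{l-1}$. An infinitely wide, bias-free ReLU network with $H\ge1$ hidden layers has normalized NTK $\langle\phi(x),\phi(x')\rangle=\kappa(x\cdot x')$, where
$$\kappa=\frac1{H+1}\sum_{l=0}^{H}\Sigma_l\prod_{j=l}^{H-1}\kappa_0\circ\Sigma_j \tag{1}$$
(Jacot et al., 2018; Bietti and Bach, 2021). The *ReLU setting* means this kernel together with one of two notions of intrinsic dimension $k\ge1$.

- **(A) Algebraic data.** For every $L$, the polynomials of degree at most $L$, restricted to the training inputs, span at most $\beta(L+1)^k$ dimensions.
- **(B) Manifold data.** The training inputs lie on a fixed compact smooth $k$-dimensional submanifold $\mathcal M$ of the unit sphere.

Condition (A) holds on a $k$-dimensional sphere with $\beta=2$, and on the image of $\mathbb R^k$ under a polynomial map of degree $q$ with $\beta=q^k$. For a union of such sets, the values of $\beta$ add.

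Let $\delta$ be the smallest distance between two training inputs, and let $\Lambda=n/(\delta\varepsilon)$. Our bounds match up to a *slack factor*
$$S=\beta(C\log\Lambda)^{2k+1}\ \text{ under (A)},\qquad S=C_\gamma\Lambda^\gamma\ \text{ under (B)}.$$
Here $C$ depends only on $H$. The exponent $\gamma>0$ is arbitrary, and $C_\gamma$ depends on $\gamma,H,\mathcal M$. Under (A), the ambient dimension plays no role.

## 4 Analysis of the memory cost of Catastrophic Forgetting

We first relate memory to the overlap matrix for an arbitrary feature map. We then compute the rank of that matrix for ReLU networks.

### 4.1 Overlap-OGD: storing what the future can disturb

An old direction needs protection only if later gradients have a component along it. Our algorithm therefore stores the projections of possible future gradients onto the span of what it currently holds.

> **Algorithm 1: Overlap-OGD**
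>
> Set $\eta=\varepsilon\lambda^{3/2}/(4n^3)$ and $M_0=\{0\}$. For $\tau=1,\dots,T$:
>
> 1. Let $U_\tau=M_{\tau-1}+V(X^\tau)$.
> 2. Train to convergence with gradients projected orthogonally to $M_{\tau-1}$. This gives $w_\tau=w_{\tau-1}+u_\tau$, where $u_\tau$ is the unique vector of $U_\tau\ominus M_{\tau-1}$ that fits task $\tau$.
> 3. Start from $M=\{0\}$. While some $x\in F_\tau$ has $\|P_{U_\tau\ominus M}\phi(x)\|>\eta$, add this projection to $M$.
> 4. Keep $M_\tau=M$ and discard the rest of $U_\tau$.

Step 3 rebuilds the memory after each task, so a direction is released once it no longer matters.

### 4.2 The rank of the overlap matrix is the memory cost

Let $w_\tau^{\rm joint}$ be the minimum-norm interpolant of tasks $1,\dots,\tau$, which is the result of training on them jointly.

**Theorem 1 (Memory and overlap).** *The following hold for any feature map.*

1. *For all forecasts, labels and $\tau$, Overlap-OGD satisfies $\|w_\tau-w_\tau^{\rm joint}\|\le\varepsilon\|y\|/\sqrt n$. In particular it is $\varepsilon$-accurate, and $\Delta_\tau\le4\varepsilon^2\|y\|^2$.*
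2. *If $F_\tau=B_\tau$, then $\dim M_\tau\le2\operatorname{rank}_{\eta^2/2}O(A_\tau,B_\tau)$.*
3. *Every $\varepsilon$-accurate learner uses at least $\operatorname{rank}_{2\varepsilon n/\lambda}O(A_\tau,B_\tau)$ directions at time $\tau$, even if it knows all the inputs in advance.*

*Proof.* See Appendix Section 7.1.

Part 1 compares weights, so the algorithm also matches joint training on every test input.

### 4.3 For ReLU networks, the rank is the size of the interface

**Definition 3 (Interface number).** For a finite set $A$ and a nonempty set $F$, the number $I(A,F)$ is the smallest size of a subset $Z\subseteq A$ such that the closed balls with centers $z\in Z$ and radii $\operatorname{dist}(z,F)/4$ cover $A$.

Far from $F$, one ball covers many inputs. Near $F$ the balls must be small. The interface number therefore measures how extensively the two sets meet, and it does not involve the network.

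**Theorem 2 (Spectrum of the overlap matrix).** *In the ReLU setting, any disjoint nonempty sets $A,B$ of training inputs satisfy*
$$\Bigl\lfloor \frac{I(A,B)}{S}\Bigr\rfloor\ \le\ \operatorname{rank}_{0.9}O(A,B)\ \le\ \operatorname{rank}_{\varepsilon}O(A,B)\ \le\ S\cdot I(A,B).$$

*Proof.* See Appendix Section 7.4.

Up to the slack factor, the spectrum is a step. About $I(A,B)$ pairs of directions are nearly parallel, and all the others are nearly orthogonal. The same step appears in the forgetting.

**Theorem 3 (The memory threshold).** *Consider the ReLU setting and any $\tau<T$.*

1. *Overlap-OGD has $\dim M_\tau\le S\cdot I(A_\tau,F_\tau)$. Under (A), the factor $S$ can be replaced by $\beta(C\log\Lambda)^k$.*
2. *Suppose $I=I(A_\tau,B_\tau)\ge S$. There is a random labelling of $B_\tau$, with standard Gaussian marginals, such that for any old labels, every learner using at most $I/S$ directions at time $\tau$ has*
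$$\mathbb E\bigl[\Delta_\tau+\lambda^{-1}\|e_\tau\|^2\bigr]\ \ge\ \frac{I}{50\,S}.$$

*Proof.* See Appendix Section 7.4.

The two parts match whenever the later inputs come as close to each old input as the forecast allows.

- Above the threshold, forgetting is negligible. Under (A), the accuracy $\varepsilon$ enters the memory only through a logarithm.
- Below the threshold, a learner that fits the new data forgets an amount proportional to the interface, up to the slack. This includes randomized learners.

**Remark 1.** Give each training feature a private orthogonal coordinate of length $\sqrt\nu$, where $0<\nu\le1$. Joint interpolation then becomes kernel ridge regression, $\lambda\ge\nu$, and the kernel between distinct inputs is unchanged. The approximation step (Lemma 3) uses only that $\kappa$ has nonnegative Taylor coefficients summing to one. After rescaling the features, Theorems 1(1) and 3(1) therefore hold for ridge regression with any such kernel, with $\Lambda=n/(\nu\varepsilon)$.

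### 4.4 Memory scales with the boundary

**Corollary 1 (Area law).** *Assume (B), with $\mathcal M\subseteq\mathcal X$ connected. Let $\delta\asymp n^{-1/k}$ and $\varepsilon=n^{-10}$, and fix $\gamma>0$.*

1. ***Separated tasks.*** *Suppose each task is at distance at least $h$ from the earlier ones. Knowing only $h$ about the location of later inputs, Overlap-OGD stores at most $h^{-k}n^{o(1)}$ directions.*
2. ***Adjacent tasks.*** *Suppose $A_\tau$ lies in a fixed region $\Omega\subset\mathcal M$ with smooth nonempty boundary, and $B_\tau$ lies outside it. With $F_\tau=\mathcal M\setminus\Omega$, Overlap-OGD stores at most $n^{1-1/k+o(1)}$ directions. Conversely, suppose $k\ge2$ and every boundary point is within $O(\delta)$ of both $A_\tau$ and $B_\tau$. For a random labelling with standard Gaussian marginals, every learner using at most $n^{1-1/k-\gamma}$ directions has*
$$\mathbb E\bigl[\Delta_\tau+\|e_\tau\|^2\bigr]\ge n^{1-1/k-o(1)}.$$
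3. ***Interleaved tasks.*** *If $|A_\tau|\asymp n$ and every old input is within $O(\delta)$ of $B_\tau$, the same lower bound holds with $1$ in place of $1-1/k$.*

*Proof.* See Appendix Section 7.5.

### 4.5 Stored samples suffice for moderate accuracy

A stored direction is as large as the network, whereas a sample is cheap. The overlap matrix also controls how many samples are needed.

**Theorem 4 (Sample buffers).** *Let $\phi$ be any feature map and let $T\ge2$. Let $C_\tau$ contain the inputs of all tasks other than $\tau$, and put $D_\tau=-\log\det(\mathrm{Id}-OO^\top)$ with $O=O(X^\tau,C_\tau)$. There are buffers $Z_\tau\subseteq X^\tau$, chosen from the inputs alone and of size at most $D_\tau/\varepsilon^2$, such that OGD storing only these samples satisfies*
$$|f_{w_T}(x)-f_{w_\tau}(x)|\le\varepsilon\|w_T-w_\tau\|\qquad\text{for all }\tau\text{ and }x\in X^\tau.$$
*In the ReLU setting, $D_\tau\le S\cdot I(X^\tau,C_\tau)$.*

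*Proof.* See Appendix Section 7.6.

If the labels come from a teacher $w^*$, each task projects the weights onto an affine set containing $w^*$. The right side is then at most $2\varepsilon\|w^*\|$, however many tasks follow.

## 5 Examples

Both examples use the rotating input $x(t)=(1,\cos t,\sin t,0,0)/\sqrt2$.

### 5.1 PCA-OGD can need exponentially more memory

**Setting.** The old labels are $0$, and the new task is one input $b$ with label $1$. We consider two datasets.

- **A rare input.** The old task consists of $m$ equally spaced points of the circle and the point $a=(0,0,0,1,0)$. The input $b$ lies in the plane of the last two coordinates, at a small constant distance $h$ from $a$.
- **A steady rotation.** The old task is $\{x(\pi i/m):0\le i<m\}$, its last point is $a$, and $b=x(\pi)$.

**Proposition 1.** *Take the ReLU kernel. On both datasets, PCA-OGD with the top $r\le c\sqrt m$ singular directions of the old task changes the prediction at $a$ by at least $1/2$. With $\varepsilon=m^{-10}$, Overlap-OGD stores $O(\log m)$ directions on the first dataset, given only the margin $h$. It stores $O(\log^2m)$ on the second, given the other half of the circle as its forecast.*

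*Proof.* See Appendix Section 7.7.

### 5.2 The law fails for a smooth activation

**Setting.** A two-layer erf network has NTK proportional to
$$\arcsin(2u/3)+\frac{2u}{\sqrt{9-4u^2}}$$
(Lee et al., 2019). We normalize it to equal one at $u=1$.

**Proposition 2.** *There are pairs of tasks with arbitrarily large total size $n$, lying on opposite quarters of the circle, with the following properties. For ReLU, $O(\log n)$ directions give accuracy $n^{-10}$. For erf, there is a random labelling with standard Gaussian marginals on which every learner that uses at most $cn$ directions and interpolates the second task has $\mathbb E\Delta_1\ge cn$.*

*Proof.* See Appendix Section 7.8.

This contrast concerns interpolation. By Remark 1, a polynomially small ridge removes it.

## 6 Conclusion

The NTK overlap matrix measures the memory that continual learning requires. For ReLU networks, its rank is set by the interface between old and new inputs, and the principal components of the old data can miss that interface entirely.

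The analysis has limits. It keeps the NTK constant and counts stored directions rather than bits. The algorithm needs a forecast, and we do not bound the cost of searching an infinite one. The slack factor grows exponentially with the intrinsic dimension. Finding the right replacement for the interface number in high dimension, or under feature learning, remains open.

## 7 Appendix

We repeatedly use that a combination $v=\sum_xz_x\phi(x)$ of training features has $\|z\|\le\|v\|/\sqrt\lambda$.

### 7.1 Proof of Theorem 1

**Part 1.** We show that discarded directions are almost orthogonal to all later updates. Let $R_t=U_t\ominus M_t$. By the stopping rule, $|\langle d,\phi(x)\rangle|\le\eta\|d\|$ for $d\in R_t$ and $x\in B_t$.

For $\tau>t$, induction gives $U_\tau\subseteq M_t+V(B_t)$. Write $u_\tau=v+\sum_{x\in B_t}z_x\phi(x)$ with $v\in M_t\subseteq V(A_t)$. Then $\|z\|\le\|u_\tau\|/\sqrt\lambda$. Since $R_t\perp M_t$,
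$$|\langle d,u_\tau\rangle|\le\eta\sqrt{n/\lambda}\,\|d\|\,\|u_\tau\|\qquad(d\in R_t).$$

Let $x\in X^s$ with $s<\tau$. Split $\phi(x)\in U_s$ into its parts in $R_s$ and $M_s$. Split the latter part within $U_{s+1}$, and continue. This gives
$$\phi(x)=d_s+\dots+d_{\tau-1}+v',\qquad d_t\in R_t,\quad v'\in M_{\tau-1}.$$
Each split is orthogonal, so $\sum_t\|d_t\|^2\le1$. As $u_\tau\perp v'$ and $T\le n$, we get
$$|\langle\phi(x),u_\tau\rangle|\le\eta n\lambda^{-1/2}\|u_\tau\|.$$

Let $W=\max_\tau\|w_\tau\|$, so that $\|u_\tau\|\le2W$. Each sample is fitted exactly during its own task, and its error never afterwards exceeds $2\eta n^2\lambda^{-1/2}W$. Since $w_\tau-w_\tau^{\rm joint}\in V(A_\tau)$,
$$\|w_\tau-w_\tau^{\rm joint}\|\le\frac{2\eta n^{5/2}}{\lambda}W=\frac{\varepsilon\sqrt\lambda}{2\sqrt n}W\le\frac W2.$$
Also $\|w_\tau^{\rm joint}\|\le\|y\|/\sqrt\lambda$. Hence $W\le2\|y\|/\sqrt\lambda$, and substituting this back proves the bound. The two consequences follow from $\|K\|\le n$.

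**Part 2.** We bound the length of the loop in Step 3.

**Lemma 1.** *If all the vectors $P_{A_\tau}\phi(x)$, $x\in F_\tau$, lie within $\eta^2/2$ of one subspace of dimension $r$, then $\dim M_\tau\le2r$.*

*Proof.* Since $U_\tau\subseteq V(A_\tau)$, the vectors $P_{U_\tau}\phi(x)$ have the same property. If $r=0$, the loop never starts. Otherwise, suppose it makes $2r$ iterations, and consider the Gram matrix of the selected vectors $P_{U_\tau}\phi(x_i)$. By Gram–Schmidt, its determinant exceeds $\eta^{4r}$. Its $r$ largest eigenvalues sum to at most $2r$, and the other $r$ sum to at most $2r\eta^4/4$. By the AM–GM inequality, the determinant is at most $2^r(\eta^4/2)^r=\eta^{4r}$, a contradiction. ∎

The operator $P_{A_\tau}P_{B_\tau}$ has the same nonzero singular values as $O(A_\tau,B_\tau)$. For $x\in B_\tau$, the vector $P_{A_\tau}\phi(x)$ therefore lies within $s_{r+1}(O)$ of its top $r$ left singular space. Lemma 1 gives Part 2.

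**Part 3.** Write $A=A_\tau$, $B=B_\tau$ and $G_0=K_{AB}K_{BB}^{-1}$. Splitting $w$ into $P_Bw$ and $(\mathrm{Id}-P_B)w$ shows that every $w\in M+V(B)$ satisfies
$$\phi(A)w-G_0\,\phi(B)w\in E,\qquad E=\phi(A)(\mathrm{Id}-P_B)M. \tag{2}$$
Here $\dim E\le r$. Since $G_0=K_{AA}^{1/2}OK_{BB}^{-1/2}$, we also have $\|G_0\|\le\sqrt{n/\lambda}$.

Set the old labels to zero, which fixes $w_\tau$ and $M$. Let $w$ be the difference between the final weights for a unit label vector $y_B$ and those for $y_B=0$. Then $w\in M+V(B)$, $\|\phi(A)w\|\le\varepsilon$ and $\|\phi(B)w-y_B\|\le\varepsilon$. By (2), $G_0y_B$ lies within $2\varepsilon\sqrt{n/\lambda}$ of $E$. This holds for every unit $y_B$, so
$$s_{r+1}(O)\le\sqrt{n/\lambda}\;s_{r+1}(G_0)\le2\varepsilon n/\lambda.\qquad∎$$

### 7.2 Two properties of the ReLU kernel

The lower bounds use that the kernel has a substantial component at every length scale. The upper bounds use that it is analytic away from the diagonal.

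**Lemma 2.** *We have $\kappa(u)=\sum_j\alpha_ju^j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. The following hold with constants depending only on $H$.*

- *(a) $\|\phi(x)-\phi(x')\|^2\le C\|x-x'\|$ on $\mathcal X$.*
- *(b) The tails $\mu_J=\sum_{j\ge J}\alpha_j$ satisfy $\mu_J\asymp J^{-1/2}$ for $J\ge1$.*
- *(c) The kernel $\Gamma_J(x,x')=\mu_J^{-1}\sum_{j\ge J}\alpha_j(x\cdot x')^j$ is positive semidefinite with unit diagonal, and $K\succeq\mu_J\Gamma_J$. If $0<\rho\le\sqrt2$ and $J=\lceil2\log(2n)/\rho^2\rceil$, then $\mu_J\ge c\rho/\sqrt{\log(2n)}$, and $\Gamma_J\succeq\mathrm{Id}/2$ on every $\rho$-separated set of training inputs.*

*In particular, $\lambda\ge c\delta/\sqrt{\log(2n)}$.*

*Proof.* The function $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ has nonnegative Taylor coefficients. So does $\kappa_1$, because $\kappa_1'=\kappa_0$ and $\kappa_1(0)>0$. Both equal one at $u=1$. These properties survive composition, products and averaging, so they hold for $\kappa$.

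On $[0,1]$ we have $\kappa_1'\le1$, and hence $u\le\kappa_1(u)\le1$. Each summand in (1) therefore lies between $u\kappa_0(u)^H$ and $1$, and the summand with $l=0$ is at most $\kappa_0(u)$. Since $1-\kappa_0(u)\asymp\sqrt{1-u}$,
$$1-\kappa(u)\asymp\sqrt{1-u}\qquad(0\le u\le1). \tag{3}$$
This gives (a).

For (b), first note that $(1-e^{-1})\mu_J\le1-\kappa(1-1/J)$, so $\mu_J\le CJ^{-1/2}$. Then, for $0<t\le1$,
$$c\sqrt t\le1-\kappa(1-t)\le t\sum_{j<J}j\alpha_j+\mu_J\le t\sum_{i=1}^J\mu_i+\mu_J\le2Ct\sqrt J+\mu_J.$$
We may assume $c\le C$. Taking $t=c^2/(16C^2J)$ gives the lower bound on $\mu_J$.

For (c), every kernel $(x\cdot x')^j$ is positive semidefinite. The bound on $\mu_J$ follows from (b) and $J\le4\log(2n)/\rho^2$. On a $\rho$-separated set, the off-diagonal entries of $\Gamma_J$ lie between $0$ and $(1-\rho^2/2)^J\le1/(2n)$. Diagonal dominance gives $\Gamma_J\succeq\mathrm{Id}/2$. Taking $\rho=\delta$ bounds $\lambda$. ∎

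**Lemma 3.** *Let $A$ be a set of training inputs, let $F\subseteq\mathcal X$ be nonempty, and let $0<\xi<1$. There is a subspace of $V(A)$ of dimension at most $b(\xi)I(A,F)$ that lies within $\xi\sqrt{n/\lambda}$ of $P_A\phi(x)$ for every $x\in F$. Under (A), $b(\xi)=\beta(\lceil2\log(2/\xi)\rceil+1)^k$. Under (B), $b(\xi)=C_q\xi^{-k/q}$ for any integer $q\ge1$.*

*Proof.* Take an optimal cover from Definition 3 and assign each point of $A$ to one ball. On each ball, we find a space of dimension at most $b(\xi)$ that approximates every function $a\mapsto\kappa(a\cdot x)$, $x\in F$, within $\xi$. A ball of radius zero needs only the constants.

Consider a ball with center $z$ and radius $\rho>0$. Put $R=\|x-z\|\ge4\rho$ and $t_0=R^2/2$, so that $z\cdot x=1-t_0\ge0$. For $a$ in the ball, $3R/4\le\|a-x\|\le5R/4$. Therefore
$$|a\cdot x-z\cdot x|\le\tfrac9{16}t_0.$$
The complex disc with center $z\cdot x$ and radius $t_0$ lies in the unit disc, where $|\kappa|\le1$. By Cauchy's estimate, the Taylor polynomial of degree $L$ at $z\cdot x$ has error at most $\sum_{j>L}(9/16)^j\le2e^{-L/2}$. It is a polynomial of degree at most $L$ in $a$, which settles case (A).

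In case (B), cover $\mathcal M$ by finitely many smooth bi-Lipschitz charts $\chi:[0,1]^k\to\mathcal M$. In each chart, the preimage of the ball is covered by $O(\theta^{-k})$ subcubes of side at most $\theta\rho$. For $\theta$ below a constant, their images stay within $1.01\rho$ of $z$. There $|\chi\cdot x-z\cdot x|\le0.6t_0$, so Cauchy's estimate gives $|\kappa^{(j)}(\chi\cdot x)|\le C_jR^{-2j}$.

The function $\chi\cdot x=1-\|\chi-x\|^2/2$ has first derivatives $O(R)$ and bounded higher derivatives. Its derivatives of order $i\ge1$ are thus $O(R^{2-i})$. By the chain rule, the derivatives of $\kappa(\chi\cdot x)$ of order $q$ are $O(R^{-q})$. Taylor polynomials of degree $q-1$ on the subcubes have error $O(\theta^q)$, and we take $\theta=c_q\xi^{1/q}$.

In both cases, we obtain a space $\mathcal P\subseteq\mathbb R^A$ of the stated dimension that approximates every vector $\phi(A)\phi(x)$ entrywise within $\xi$. Apply the map $\phi(A)^\top K_{AA}^{-1}$, which has norm at most $\lambda^{-1/2}$ and sends $\phi(A)\phi(x)$ to $P_A\phi(x)$. ∎

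### 7.3 A criterion for large overlap

The next lemma holds for any feature map. Its idea is to use a random labelling whose values at $N$ old inputs are nearly independent, yet can be predicted from the later inputs.

**Lemma 4.** *Let $A,B$ be disjoint sets of training inputs. Let $\Gamma$ be positive semidefinite with unit diagonal, and let $K\succeq\mu\Gamma$ with $\mu>0$. Suppose that $\Gamma\succeq\mathrm{Id}/2$ on points $a_1,\dots,a_N\in A$, and that $\|(\mathrm{Id}-P_B)\phi(a_i)\|^2\le\mu/64$ for all $i$. Let $G$ consist of the corresponding rows of $K_{AB}K_{BB}^{-1}$, and let $\omega$ be its largest row norm. Then $\omega^2\le1/\lambda$, and:*

- *(a) $\operatorname{rank}_{0.9}O(A,B)\ge N/2$.*
- *(b) If $A=A_\tau$, $B=B_\tau$ and $y_B\sim\mathcal N(0,\Gamma_{BB})$, then every learner using at most $N/2$ directions has $\mathbb E[\Delta_\tau+\omega^2\|e_\tau\|^2]\ge N/100$.*

*Proof.* Row $i$ of $G$ is the coefficient vector of $P_B\phi(a_i)$, which gives the bound on $\omega$.

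(a) The Gram matrix of the vectors $(\mathrm{Id}-P_B)\phi(a_i)$ has trace at most $N\mu/64$. At least $N/2$ of its eigenvalues are therefore at most $\mu/32$. For $z$ in their eigenspace, the vector $v=\sum_iz_i\phi(a_i)$ satisfies
$$\|(\mathrm{Id}-P_B)v\|^2\le\mu\|z\|^2/32,\qquad\|v\|^2\ge\mu\|z\|^2/2.$$
Hence $\|P_Bv\|^2\ge\frac{15}{16}\|v\|^2$ on a subspace of $V(A)$ of dimension at least $N/2$.

(b) Condition on the learner's internal randomness, so that $w_\tau$ and $M$ are fixed. Draw a centered Gaussian vector with covariance $\Gamma$. Let $y_B$ be its values on $B$, and let $g\in\mathbb R^N$ be its values at the $a_i$.

If $z$ is the coefficient vector of $(\mathrm{Id}-P_B)\phi(a_i)$, then $(g-Gy_B)_i$ has variance $z^\top\Gamma z\le z^\top Kz/\mu\le1/64$. Thus $\mathbb E\|g-Gy_B\|^2\le N/64$.

By (2), the changes of the predictions at the $a_i$ equal
$$G\bigl(y_B+e_\tau-\phi(B)w_\tau\bigr)$$
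up to an element of a fixed subspace of dimension at most $N/2$. Let $Q$ project orthogonally to this subspace and to the top $\lfloor N/4\rfloor$ left singular vectors of $G$. Then $Q$ has rank at least $N/4$. Also $\|QG\|\le2\omega$, because $\|G\|_F^2\le N\omega^2$. It follows that
$$\|Q(g-G\phi(B)w_\tau)\|\le\sqrt{\Delta_\tau}+2\omega\|e_\tau\|+\|g-Gy_B\|.$$
The vector $g$ is centered with covariance at least $\mathrm{Id}/2$, so the left side has second moment at least $N/8$. Minkowski's inequality and Cauchy–Schwarz give
$$\Bigl(\frac1{\sqrt8}-\frac18\Bigr)^2N\le5\,\mathbb E[\Delta_\tau+\omega^2\|e_\tau\|^2].$$
The left side exceeds $N/20$. ∎

For the ReLU kernel, call $N\ge2$ points of $A$ a *witness at scale $h$* if each lies within $h$ of $B$ and they are $\rho$-separated, where $\rho=C_0h\sqrt{\log(2n)}$. Necessarily $\rho\le\sqrt2$. Lemma 2 gives $\mu_J\ge cC_0h$ and $\|(\mathrm{Id}-P_B)\phi(a_i)\|^2\le Ch$. Fixing a large constant $C_0\ge1$, we see that **every witness satisfies the hypotheses of Lemma 4**.

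If $b_i\in B$ is within $h$ of $a_i$, then $P_B\phi(a_i)=\phi(b_i)+P_B(\phi(a_i)-\phi(b_i))$. A witness therefore also has $\omega\le1+\sqrt{Ch/\lambda}$.

### 7.4 Proofs of Theorems 2 and 3

**Upper bounds.** Each of $n$, $1/\delta$ and $1/\varepsilon$ is at most $\Lambda$, and $\Lambda>2$. By Lemma 2, the choice $\xi=\Lambda^{-C}$ with $C$ large gives
$$\xi n/\lambda\le\min(\varepsilon,1/n),\qquad\xi\sqrt{n/\lambda}\le\eta^2/2.$$
For this choice, $2b(\xi)\le\beta(C\log\Lambda)^k$ under (A). Under (B), $2b(\xi)\le C_\gamma\Lambda^\gamma$ once $q$ is large.

Lemmas 3 and 1 now give Theorem 3(1). For Theorem 2, apply Lemma 3 with $F=B$. A unit vector $v\in V(B)$ has coefficients of $\ell_1$ norm at most $\sqrt{n/\lambda}$. So $P_Av$ lies within $\xi n/\lambda$ of the subspace in that lemma, and $\operatorname{rank}_{\min(\varepsilon,1/n)}O(A,B)\le b(\xi)I(A,B)$.

**Lower bounds.** We find a large witness. For $h=2,1,\frac12,\dots$, let
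$$A^h=\{a\in A:h/2<\operatorname{dist}(a,B)\le h\},$$
and let $Z^h$ be a maximal $(h/8)$-separated subset of $A^h$. The union of the $Z^h$ is admissible in Definition 3. Only $O(\log\Lambda)$ of these sets are nonempty, so one of them has size at least $I(A,B)/(C\log\Lambda)$.

Fix this $h$, and let $\rho=C_0h\sqrt{\log(2n)}$. We bound the number of points of $Z^h$ in a ball of radius $\rho$. Under (B), comparing volumes gives $O((\rho/h)^k)$. Under (A), consider the following matrix on these points:
$$\Bigl(1-\frac{\|x-x'\|^2}{4\rho^2}\Bigr)^L,\qquad L=\lceil256\,C_0^2\log^2(2n)\rceil.$$
Its diagonal entries are one and its other entries lie in $[0,1/(2n)]$, so it is invertible. On the unit sphere, each column is a polynomial of degree at most $L$ in $x$. The ball therefore contains at most $\beta(L+1)^k$ points.

Let $N$ be the size of a maximal $\rho$-separated subset of $Z^h$. The balls of radius $\rho$ around its points cover $Z^h$. With the constant in $S$ large enough, this gives
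$$N\ge2I(A,B)/S.$$
If $I(A,B)<S$, there is nothing to prove. Otherwise $N\ge2$, and we have a witness. Lemma 4(a) gives the lower bound in Theorem 2, and Lemma 4(b) gives Theorem 3(2). ∎

### 7.5 Proof of Corollary 1

Here $\Lambda$ is polynomial in $n$, so we may take $S=n^{o(1)}$.

For separated tasks, the learner greedily maintains a maximal $(h/4)$-separated subset $Z$ of the inputs seen so far. It uses the forecast $F_\tau=\{x\in\mathcal X:\operatorname{dist}(x,Z)\ge h\}$. This set contains all later inputs, and $I(A_\tau,F_\tau)\le|Z|=O(h^{-k})$.

For adjacent tasks, intrinsic and Euclidean distances on $\mathcal M$ are comparable. An old input within $h$ of $F_\tau$ is therefore within $O(h)$ of $\partial\Omega$. An $(h/8)$-separated set of such inputs has $O(h^{1-k})$ points. Use every old input within $\delta$ of $F_\tau$ as a center, and use the sets $Z^h$ of Section 7.4, defined relative to $F_\tau$, at the larger scales. This gives $I(A_\tau,F_\tau)=O(\delta^{1-k}\log n)$. Theorem 3(1) yields both upper bounds.

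For the lower bounds, take $h=O(\delta)$, so that $\rho=O(\delta\sqrt{\log n})$. Packing $\partial\Omega$ gives a witness of size $n^{1-1/k-o(1)}$ in the adjacent case. Packing $A_\tau$ gives one of size $n^{1-o(1)}$ in the interleaved case. In both cases
$$\omega\le1+\sqrt{Ch/\lambda}=O(\log^{1/4}n),$$
and Lemma 4(b) finishes the proof. ∎

### 7.6 Proof of Theorem 4

We add samples greedily and track a log-determinant. Write $B=C_\tau$. For $Z\subseteq X^\tau$, put $W_Z=V(Z\cup B)\ominus V(Z)$ and
$$\Psi(Z)=\log\det K_{ZZ}+\log\det K_{BB}-\log\det K_{Z\cup B,Z\cup B}.$$
Then $\Psi(\emptyset)=0$, and the Schur complement formula gives $\Psi(X^\tau)=D_\tau$. For $x\notin Z$, let $d=\operatorname{dist}(\phi(x),V(Z))\le1$. The same formula gives
$$\Psi(Z\cup\{x\})-\Psi(Z)=\log\frac{d^2}{d^2-\|P_{W_Z}\phi(x)\|^2}\ge\|P_{W_Z}\phi(x)\|^2.$$
In particular, $\Psi$ is nondecreasing.

Starting from the empty set, add any $x$ with $\|P_{W_Z}\phi(x)\|>\varepsilon$. This stops at a set $Z_\tau$ after at most $D_\tau/\varepsilon^2$ steps. Every later OGD update lies in $V(Z_\tau\cup B)$ and is orthogonal to $V(Z_\tau)$. Hence $w_T-w_\tau\in W_{Z_\tau}$, which proves the bound on the predictions.

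A unit vector of $V(X^\tau)$ has coefficients of norm at least $n^{-1/2}$, so its squared distance from $V(B)$ is at least $\lambda/n$. Thus $1-s_i(O)^2\ge\lambda/n$ for all $i$, and
$$D_\tau\le\log(n/\lambda)\operatorname{rank}_{1/n}O+1.$$
In the ReLU setting, Section 7.4 bounds this rank by $b(\xi)I(X^\tau,B)$. The extra logarithm is absorbed in $S$. ∎

### 7.7 Proof of Proposition 1

Let $P$ project onto the stored directions. The update that fits $b$ is $u=(\mathrm{Id}-P)\phi(b)/\|(\mathrm{Id}-P)\phi(b)\|^2$, so
$$\langle\phi(a),u\rangle\ge1-\frac{\|\phi(a)-\phi(b)\|}{\|(\mathrm{Id}-P)\phi(b)\|}. \tag{4}$$
We show that the denominator is large. We may assume $r\ge1$, since the case $P=0$ is immediate from (4).

Let $\lambda_r$ be the $r$-th largest eigenvalue of the old Gram matrix. On the circle, $(x(t)\cdot x(0))^j=\cos^{2j}(t/2)$ has Fourier coefficients $4^{-j}\binom{2j}{j+l}$. These are at least $c/\sqrt j$ when $l^2\le j$. By Lemma 2(b), the $\alpha_j$ with $r^2\le j\le Cr^2$ sum to at least $c/r$. The kernel therefore has Fourier coefficients at least $c/r^2$ for $|l|\le r$, and all its coefficients are nonnegative. On the full circle the Gram matrix is circulant, so
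$$\lambda_r\ge cm/r^2.$$
Adding the rare input cannot decrease $\lambda_r$. The bound also holds for the half circle, by Weyl's inequality: the covariance operator of a full grid of $2m$ points is the sum of those of two congruent halves.

Only Gram matrices matter, so we may take $\phi(x)=(\sqrt{\alpha_j}\,x^{\otimes j})_{j\ge0}$. Let $\psi$ be the part of $\phi(a)$ with $j\ge J$, normalized to unit length, and put $q=\sqrt{\mu_J}$. Then $\langle\psi,\phi(a)\rangle=q$ and
$$\lambda_r\|P\psi\|^2\le\sum_{x\text{ old}}\langle\psi,\phi(x)\rangle^2\le q^2\sum_{x\text{ old}}(x\cdot a)^{2J}.$$
Suppose the last sum is at most $\lambda_r/4$, and $\|\phi(a)-\phi(b)\|\le q/6$. Then $\|P\psi\|\le q/2$, which gives $\|(\mathrm{Id}-P)\phi(a)\|\ge q/2$ and $\|(\mathrm{Id}-P)\phi(b)\|\ge q/3$. The right side of (4) is then at least $1/2$. It remains to check the two conditions.

- For the rare input, take $J=1$. The sum equals one and $q$ is a positive constant. Both conditions hold when $r\le c\sqrt m$ and $h$ is small.
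- For the rotation, the sum is at most $\sum_{i\ge0}e^{-J(\pi i/m)^2/2}\le1+m/\sqrt J$. Take $J=\lceil Cr^4\rceil$ with $C$ large. Then $q^2\ge c/r^2$ and $\|\phi(a)-\phi(b)\|^2\le C/m$. Both conditions hold when $r\le c\sqrt m$ with a small enough constant.

Both datasets satisfy (A) with $k=1$ and $\beta=3$. As in Section 7.5, the two forecasts have interface numbers $O(1)$ and $O(\log m)$. Theorem 3(1) gives the bounds for Overlap-OGD. ∎

### 7.8 Proof of Proposition 2

Let $B$ consist of $m$ equally spaced points with angles in $[\pi,3\pi/2]$. The erf kernel has nonnegative Taylor coefficients $\alpha_j$ and radius of convergence $3/2$. Expanding its second term shows that $\alpha_j\ge c3^{-j}$ for odd $j$.

Use the tensor features of Section 7.7 with these coefficients. For $\|w\|\le1$, the periodic function $f(t)=\langle w,\phi(x(t))\rangle$ is holomorphic and uniformly bounded on $|\operatorname{Im}t|<1/2$. This is because there $\|x(t)\|^2=\cosh^2(\operatorname{Im}t)<1.3$.

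Suppose $w\perp V(B)$, and fix a real $t_0$. Then $f$ has $m$ real zeros within $\pi$ of $t_0$. Map the strip onto the unit disc by $t\mapsto\tanh(\pi(t-t_0)/2)$. Jensen's formula gives $|f(t_0)|\le C\tanh(\pi^2/2)^m$. Therefore
$$\|(\mathrm{Id}-P_B)\phi(x(t_0))\|^2\le Ce^{-cm}.$$

For odd $j$, let
$$\Gamma(t,t')=\frac1{2j+1}\sum_{|l|\le j}e^{il(t-t')}.$$
The Fourier coefficients of $\cos^{2j}(t/2)$ with $|l|\le j$ are at least $4^{-j}$. Hence $K\succeq\mu\Gamma$ with $\mu=c12^{-j}$. Taking $j$ large also shows that $K$ is invertible on any finite set of distinct points of the circle.

Now choose an odd $j\asymp m$, with $j/m$ small enough that $Ce^{-cm}\le\mu/64$ for large $m$. Let $A$ contain the points whose angles are multiples of $2\pi/(2j+1)$ in $[0,\pi/2]$. On $A$, the matrix $\Gamma$ is the identity, and $|A|\asymp m\asymp n$. Lemma 4(b), with $e_1=0$, gives the claim for erf.

On the same data, $I(A,B)=O(1)$ and $\delta\asymp1/n$. Theorem 3(1) gives the claim for ReLU. ∎
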